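# Causal inference with a rare and mismeasured outcome: sharp sample size thresholds for the additive logistic model

Claude

*Autonomous unpublished manuscript*

**Summary.** When a disease is rare, most sampled cases can be false positives, and regression adjustment becomes unstable. We determine how large such a study must be for the average treatment effect (ATE) to be estimable. The outcome follows an additive logistic model in $D\ge2$ confounders with $K$ levels each, and the propensity score is not modelled. Let $n$ be the number of controls, and let $N$ be the number of diagnosed cases times the squared positive predictive value. Fitting the regression requires $N\gg K$. We show that the ATE requires only $N\to\infty$ and $n\gg K$. For estimators that are polynomials in the data, which include all U-statistics, the threshold is instead
$$n^*=K\min\{\sqrt K,\ \max(1,K/N)\}^{D-2},$$
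up to a factor $K^{o(1)}$. Above it, we construct a consistent estimator that runs in nearly linear time. Below it, no polynomial of degree up to a power of $K$ is consistent. The two thresholds agree for two confounders and separate for three or more.

**Key words:** Average treatment effect; Events per variable; Generalized additive model; Low-degree polynomials; Outcome dependent sampling; Outcome mismeasurement.

## 1. Introduction

Causal questions about rare diseases are usually studied by outcome-dependent sampling (ODS). The ATE can be recovered from such a sample when the prevalence or the sampling fractions are known (van der Laan, 2008). Recent work develops propensity score methods and attribution measures for these designs (Liu et al., 2026; Sui et al., 2026). The recorded outcome is often an imperfect diagnosis, which adds bias and removes information (Neuhaus, 1999; Shu and Yi, 2019; Beesley and Mukherjee, 2022).

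Zeng et al. (2023) correct the ATE for both problems by fitting a linear or additive logistic model through an adjusted link function. They note that the link is nearly flat when the prevalence is small and the false positive rate is not zero. Their equations then become unstable, and the required sample size and computing time grow, particularly with many covariates or knots. They leave this regime open. The underlying question is whether the difficulty belongs to the method, to the data, or to computation.

Existing results do not answer it. The events-per-variable rule (Peduzzi et al., 1996) concerns fitting the whole regression. Propensity score methods need fewer events (Cepeda et al., 2003), but they need a treatment model. Exact matching (Mantel and Haenszel, 1959; Breslow, 1981) uses only pairs that agree on all covariates, whose effective number here is $nN/K^D$. Without outcome structure, the sample must be almost as large as the number $K^D$ of cells (Zeng et al., 2024). Minimax balancing (Hirshberg et al., 2019) avoids a treatment model, but here it involves a maximization over rank-one tensors. Diakonikolas et al. (2023) found an information-computation gap for classifying a rare class under label noise, a different target.

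This paper gives matching upper and lower bounds, both for unrestricted estimators and for polynomial estimators. Consider a balanced case-control study whose positive predictive value has order $\kappa$. Fitting the regression takes at least $K\kappa^{-2}$ subjects, whereas the ATE takes $\max(\kappa^{-2},K)$. Polynomial estimators of the ATE take
$$\max\Big[\kappa^{-2},\ \min\big\{K^{D/2},\ K\kappa^{-2(D-2)/(D-1)}\big\}\Big].$$
To our knowledge these thresholds are new even for an outcome measured without error.

Several tools are borrowed. Our estimator starts from iterative proportional fitting (Deming and Stephan, 1940), whose multimarginal convergence was studied by Carlier (2022). It uses long path statistics as in Hopkins and Steurer (2017), and tensor unfolding as in Montanari and Sun (2018). The scale $K^{D/2}$ is familiar from tensor completion (Barak and Moitra, 2016), and side information is known to help in tensor problems (Richard and Montanari, 2014; Yu and Xi, 2022). Our lower bound adapts the method of Schramm and Wein (2022) and Rush et al. (2023) to Poisson counts. Two ingredients are new. One runs proportional fitting from margins that are almost pure noise. The other constructs a confounded population that imitates a causal effect on every small tree statistic.

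Section 2 sets out the model. Section 3 constructs the estimators, Section 4 gives the lower bounds, and Section 5 discusses their scope. Proofs are in Appendix A.

## 2. Model and effective number of events

### 2.1 Target population

Let $T$ be a binary treatment and $Y$ the true binary outcome, with potential outcomes $Y(0),Y(1)$. The covariate vector $X$ takes values in $[K]^D$, where $[K]=\{1,\dots,K\}$ and $D\ge2$ is fixed. The target is $\tau=\mathbb E[Y(1)-Y(0)]$.

**Assumption 1** (consistency and unconfoundedness). $Y=Y(T)$ and $(Y(0),Y(1))\perp T\mid X$.

The numbers of healthy and diseased people with $(T,X)=(t,x)$ are independent Poisson variables with means $MK^{-D}H_t(x)$ and $MK^{-D}vI_t(x)$. Here $M$ and $v$ are known scale constants, and the arrays $H$ and $I$ are unknown.

**Assumption 2** (additive logistic model). For a fixed $B>0$,
$$I_t(x)=H_t(x)\exp\Big\{at+\sum_{j=1}^D\eta_j(x_j)\Big\},\qquad |a|,\ |\eta_j|,\ |\log H_t|\le B .$$

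Let $\mathcal P$ be this class of populations. In it,
$$\operatorname{logit}\mathbb P(Y=1\mid T=t,X=x)=\log v+at+\sum_j\eta_j(x_j),$$
and the prevalence has order $v$. This is the additive model of Zeng et al. (2023) with B-splines of degree zero; Remark 2 treats higher degrees. Apart from its bounds, which imply positivity, $H$ is arbitrary.

Write $\langle g\rangle$ for the uniform average of a function on a finite set, and $\|g\|^2=\langle g^2\rangle$. Let $h_0(t)=\langle I_t\rangle$. For $j\ge1$, let $h_j(x_j)$ be the average of $I_t(x)$ over $t$ and the other coordinates of $x$. These are the one-way margins of the diseased population. Risk and odds differ by $O(v^2)$, so uniformly over $\mathcal P$,
$$\frac\tau v=(e^a-1)\,\frac{h_0(0)+e^{-a}h_0(1)}{\langle H_0\rangle+\langle H_1\rangle}+O(v).\tag{1}$$

### 2.2 ODS with measurement error

**Assumption 3** (measurement and selection). The diagnosis $Y^*$ depends only on $Y$, with known false positive rate $p_{01}$ and false negative rate $p_{10}$. A person with $Y^*=y$ is selected with known probability $s_y$. People are diagnosed and selected independently.

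The observed counts $Z(y,t,x)$ are then independent Poisson variables with means $K^{-D}\{\alpha_yH_t(x)+\beta_yI_t(x)\}$, where
$$\alpha_0=Ms_0(1-p_{01}),\quad \beta_0=Ms_0vp_{10},\quad \alpha_1=Ms_1p_{01},\quad \beta_1=Ms_1v(1-p_{10}).$$
Define
$$n=Ms_0,\qquad n_1=Ms_1(v+p_{01}),\qquad \kappa=\frac v{v+p_{01}},\qquad N=n_1\kappa^2 .$$
Up to constants, $n$ is the number of controls, $n_1$ the number of diagnosed cases, and $\kappa$ the positive predictive value. We call $N$ the *effective number of events*.

**Assumption 4** (asymptotic regime). $K\to\infty$, $v\to0$, $s_0\le s_1$, $n_1\le n$, and $J=1-p_{01}-p_{10}$ is bounded away from zero.

This includes cohort studies, balanced case-control studies and error-free outcomes. Assumptions 1–4 hold throughout, and $C$ denotes constants that do not depend on $K$ or on the member of $\mathcal P$.

**Lemma 2.1.** *In each cell $(t,x)$, the statistics*
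$$\hat H=\frac{K^D}{J}\Big\{\frac{(1-p_{10})Z(0)}{Ms_0}-\frac{p_{10}Z(1)}{Ms_1}\Big\},\qquad \hat I=\frac{K^D}{Jv}\Big\{\frac{(1-p_{01})Z(1)}{Ms_1}-\frac{p_{01}Z(0)}{Ms_0}\Big\}$$
*are unbiased for $H$ and $I$, with variances at most $CK^D/n$ and $CK^D/N$. The Fisher information of the cell for $(H,I)$ is at most $CK^{-D}\operatorname{diag}(n,N)$.*

Changing one coefficient $\eta_j(x_j)$ by a constant therefore changes the data law by $O(N/K)$ in Kullback–Leibler divergence. By Assouad's lemma, the regression cannot be estimated consistently unless $N/K\to\infty$.

Since $\tau=O(v)$, we measure error on the scale of the prevalence:
$$\mathcal R(\hat\tau)=\sup_{\mathcal P}\ \mathbb E(\hat\tau-\tau)^2/v^2 .$$
An estimator is *consistent* if $\mathcal R(\hat\tau)\to0$.

A *polynomial estimator of degree $L$* is a polynomial of degree at most $L$ in the counts. Its coefficients may depend on all known quantities. Equivalently, it is a sum of Poisson U-statistics of orders at most $L$ with arbitrary kernels. Finally, put
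$$V=\max(1,K/N),\qquad n^*=K\min(\sqrt K,V)^{D-2}.$$

## 3. Estimation of the ATE

### 3.1 A polynomial estimator

For functions $g_1,\dots,g_D$ on $[K]$, let $H_t[g]_j(x_j)$ be the average of $H_t(x)\prod_{i\ne j}g_i(x_i)$ over all coordinates of $x$ except $x_j$. Proportional fitting starts at $g_j=h_j$ and cycles through the updates $g_j\leftarrow h_j/m_j$, $j=0,\dots,D$, where
$$m_0(t)=\langle g_1H_t[g]_1\rangle,\qquad m_j=\tfrac12\sum_tg_0(t)H_t[g]_j\quad(j\ge1).\tag{2}$$
The ratio $g_0(1)/g_0(0)$ converges to $e^a$.

When $N\ll K$, each estimated value of $h_j$ has variance of order $K/N$, so the iterates cannot be estimated. However, each update is linear in its own margin $h_j$, and only $m_j$ is inverted. It is therefore enough to remove the noise from $m_j$.

**Step 0.** *Split the sample.* Assign subjects at random to folds. Compute $\hat H$ and the margins $\hat h_j$ of $\hat I$ on each fold.

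**Step 1.** *Truncate the iteration.* Write out a fixed number of cycles of (2), followed by (1).

**Step 2.** *Insert filters.* In each contraction $H_t[g]_j$, replace an input $g_i$ by $q(A^*A)g_i$. Here $A^*$ is the adjoint of $A$, and
$$q(z)=1-\{1-(z/b)^R\}^k\tag{3}$$
for large constants $b,R,k$.

- If $V\le\sqrt K$, filter one input, with $A$ the linear map $g_i\mapsto H_t[g]_j$.
- If $V>\sqrt K$, filter every input, with $A$ the map that averages $H_t(x)g_i(x_i)$ over $x_i$ alone.

**Step 3.** *Remove the divisions.* Replace each reciprocal by a polynomial approximation.

**Step 4.** *Substitute the data.* Evaluate the resulting expression, using a different fold for every occurrence of $H$ or $h_j$.

**Theorem 3.1.** *Suppose $N\to\infty$ and $n\ge K^\epsilon n^*$ for a fixed $\epsilon>0$. For every $\delta>0$, Steps 0–4 can be carried out with a fixed number $L$ of folds so that $\limsup\mathcal R(\hat\tau)\le\delta$. They take $O(n\log n)$ expected operations. Averaging over the random split gives a polynomial estimator of degree $L$ with no larger risk.*

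*Letting $\delta\to0$ slowly gives a consistent estimator with running time $n^{1+o(1)}$, and a consistent polynomial estimator whose degree grows arbitrarily slowly.*

**Remark 1.** Weighting the controls by noisy margins in $D-2$ coordinates reduces their effective number to $n/V^{D-2}$. What remains is a $K\times K$ matrix, and multiplication by its estimate shrinks noise once this number exceeds $K$. The alternative is to use pairs of controls that agree in $D-1$ coordinates. There are about $n^2/K^{D-1}$ such pairs, which exceeds $K$ once $n>K^{D/2}$. These are the two branches of $n^*$.

### 3.2 An estimator without computational restrictions

For an array $G$ on $[K]^D$, define the cut norm (Frieze and Kannan, 1999)
$$\|G\|_\square=\max_{\|u_j\|_\infty\le1}\Big|\Big\langle G\prod_ju_j\Big\rangle\Big| .$$
On half of the sample, let $\tilde H_t$ minimize $\|\tilde H_t-\hat H_t\|_\square$ over arrays with entries in $[e^{-B},e^B]$. Carry out the steps above without filters, using $\tilde H$ for every occurrence of $H$ and the other half of the sample for the margins.

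**Theorem 3.2.** *If $N\to\infty$ and $n/K\to\infty$, this construction gives a consistent estimator.*

The cut norm is a maximum over $2^{DK}$ sign vectors, so this theorem carries no guarantee of fast computation.

**Remark 2.** Both theorems extend to covariates on $[0,1]^D$ and splines of degree $p\ge1$ with $K$ equally spaced knots and bounded coefficients. Such splines are $O(K)$-Lipschitz. Group each covariate into $K'$ bins, with $K'/K\to\infty$ slowly. The binned array $I$ is then uniformly within $o(1)$ of one satisfying Assumption 2. The means of our estimators are Lipschitz in $I$ in the supremum norm, and their variance bounds use only boundedness. The lower bounds below apply if the covariates may be confined to every $(p+1)$th knot interval, since a spline can take an arbitrary constant value on each of these.

**Remark 3.** Both estimators also apply, with convergence in probability, to fixed quotas of cases and controls with known prevalence. Drawing Poisson subsamples with half the quotas as their means reproduces Section 2.2, with known $Ms_0$ and $Ms_1$, except on an event of vanishing probability.

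## 4. Lower bounds

### 4.1 Confounding that imitates an effect

A *template* on a finite set $\Omega$ is a collection $\theta=(\mathsf H_0,\mathsf H_1,\mathsf f_1,\dots,\mathsf f_D)$ of real functions, with $\mathsf H_t$ on $\Omega^D$ and $\mathsf f_j$ on $\Omega$. We require that averaging $\mathsf H_t$ over any one coordinate gives the constant 1. Given $a$, put $\mathsf I_t=e^{at}\mathsf H_t\prod_j\mathsf f_j$.

Consider $D$-partite hypergraphs whose edges have one vertex in each part and carry a label in $\{\mathsf H_0,\mathsf H_1,\mathsf I_0,\mathsf I_1\}$. Repeated edges are allowed. A connected hypergraph with $j$ edges has $(D-1)j+1-\chi$ vertices for some $\chi\ge0$, and is a *tree* if $\chi=0$. Its *density* is the expected product of its edge labels when the vertices receive independent uniform values in $\Omega$.

**Lemma 4.1.** *For every $\ell$ and $B>0$, there are templates $\theta_0,\theta_1$ with values in $[e^{-B},e^B]$, and $a_1\in(0,B]$, such that $(\theta_0,0)$ and $(\theta_1,a_1)$ give the same density to every tree with at most $\ell$ edges.*

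The imitation would be easy if relative risks could be negative. The proof starts from such an example and transfers it to positive templates by a rank argument.

These templates define priors $\Pi_0,\Pi_1$ on $\mathcal P$. Give each level $x$ of each covariate $j$ an independent uniform type $\omega_{j,x}\in\Omega$, and set
$$H_t(x)=\mathsf H_t(\omega_{1,x_1},\dots,\omega_{D,x_D}),\qquad \eta_j(x_j)=\log\mathsf f_j(\omega_{j,x_j}).$$
Under $\Pi_0$ we have $\tau=0$. Under $\Pi_1$ we have $\tau\ge c_1v$ for a constant $c_1>0$. Write $\mathbb E_0,\mathbb E_1$ for expectations over both the prior and the data.

### 4.2 Sharpness of the two thresholds

**Theorem 4.1.** *Suppose $n\le K^{-\epsilon}n^*$ for a fixed $\epsilon>0$. There are $\ell$ and $c>0$, depending only on $\epsilon$ and $D$, such that*
$$|\mathbb E_1\phi-\mathbb E_0\phi|\le o(1)\,\{\operatorname{var}_0(\phi)\}^{1/2}$$
*uniformly over polynomials $\phi$ in the counts of degree at most $K^c$. Every polynomial estimator of such degree satisfies $\liminf\mathcal R(\hat\tau)\ge c_1^2/4$.*

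**Theorem 4.2.** *If $N=O(1)$, or if $n\le K^{1-\epsilon}$ for a fixed $\epsilon>0$, no estimator of any kind is consistent.*

**Remark 4.** The effect $a_1$ may be very small. Densities multiply under products of templates, however, so $m$-fold products match $a=0$ with $a=ma_1$. An arbitrarily large odds ratio can thus be imitated if $B$ is large enough.

### 4.3 Balanced case-control studies

Substituting $N=n\kappa^2$ in the four theorems gives the following.

**Corollary 4.1.** *Let $n_1=n$. Up to a factor $K^{o(1)}$, the sample size needed for consistency is $\max(\kappa^{-2},K)$ for unrestricted estimators. For polynomial estimators of degree $K^{o(1)}$ it is*
$$\max\Big[\kappa^{-2},\ \min\big\{K^{D/2},\ K\kappa^{-2(D-2)/(D-1)}\big\}\Big].$$

Table 1 illustrates the three scales.

**Table 1.** *Required sample sizes when $\kappa=K^{-1/2}$.*

| Task | $D=2$ | $D=3$ | $D=4$ | General $D$ |
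|---|---|---|---|---|
| ATE, any estimator | $K$ | $K$ | $K$ | $K$ |
| ATE, polynomial estimator | $K$ | $K^{3/2}$ | $K^{5/3}$ | $K^{2-1/(D-1)}$ |
| Whole regression (lower bound) | $K^2$ | $K^2$ | $K^2$ | $K^2$ |

## 5. Discussion

False positives reduce $n_1$ diagnosed cases to $n_1\kappa^2$ effective events, and no method recovers this loss. For the regression, the loss multiplies the number of parameters. For the ATE it need not, because controls can substitute for events. With two confounders, a fast estimator makes this substitution at essentially no cost. With more, polynomial estimators trade controls for events along the curve $nN^{D-2}=K^{D-1}$, for $\sqrt K\le N\le K$.

Theorem 4.1 assumes no conjecture, but it covers polynomial estimators only. Such bounds are standard evidence of computational hardness; we have not proved hardness for all polynomial-time algorithms. The lower bounds also take the sampling fractions, rather than the exact prevalence, as known. The two priors do give the same prevalence up to a factor $1+O_p(K^{-1/2})$.

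Our results concern consistency. The constants in Theorem 3.1 are large, and we have not studied the estimator numerically. Convergence rates, confidence intervals and a practical implementation remain open.

## References

Barak, B. and Moitra, A. (2016). Noisy tensor completion via the sum-of-squares hierarchy. *Conference on Learning Theory*.

Beesley, L. J. and Mukherjee, B. (2022). Statistical inference for association studies using electronic health records: handling both selection bias and outcome misclassification. *Biometrics* **78**, 214–226.

Breslow, N. (1981). Odds ratio estimators when the data are sparse. *Biometrika* **68**, 73–84.

Carlier, G. (2022). On the linear convergence of the multimarginal Sinkhorn algorithm. *SIAM Journal on Optimization* **32**, 786–794.

Cepeda, M. S., Boston, R., Farrar, J. T., and Strom, B. L. (2003). Comparison of logistic regression versus propensity score when the number of events is low and there are multiple confounders. *American Journal of Epidemiology* **158**, 280–287.

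Deming, W. E. and Stephan, F. F. (1940). On a least squares adjustment of a sampled frequency table when the expected marginal totals are known. *Annals of Mathematical Statistics* **11**, 427–444.

Diakonikolas, I., Diakonikolas, J., Kane, D. M., Wang, P., and Zarifis, N. (2023). Near-optimal bounds for learning Gaussian halfspaces with random classification noise. arXiv:2307.08438.

Frieze, A. and Kannan, R. (1999). Quick approximation to matrices and applications. *Combinatorica* **19**, 175–220.

Hirshberg, D. A., Maleki, A., and Zubizarreta, J. (2019). Minimax linear estimation of the retargeted mean. arXiv:1901.10296.

Hopkins, S. B. and Steurer, D. (2017). Efficient Bayesian estimation from few samples: community detection and related problems. *Foundations of Computer Science*.

Liu, Y., Koushik, A., Boileau, P., et al. (2026). Causal inference via propensity scores for case-control studies. arXiv:2608.20080.

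Mantel, N. and Haenszel, W. (1959). Statistical aspects of the analysis of data from retrospective studies of disease. *Journal of the National Cancer Institute* **22**, 719–748.

Montanari, A. and Sun, N. (2018). Spectral algorithms for tensor completion. *Communications on Pure and Applied Mathematics* **71**, 2381–2425.

Neuhaus, J. M. (1999). Bias and efficiency loss due to misclassified responses in binary regression. *Biometrika* **86**, 843–855.

Peduzzi, P., Concato, J., Kemper, E., Holford, T. R., and Feinstein, A. R. (1996). A simulation study of the number of events per variable in logistic regression analysis. *Journal of Clinical Epidemiology* **49**, 1373–1379.

Richard, E. and Montanari, A. (2014). A statistical model for tensor PCA. *Advances in Neural Information Processing Systems*.

Rush, C., Skerman, F., Wein, A. S., and Yang, D. (2023). Is it easier to count communities than find them? *Innovations in Theoretical Computer Science*.

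Schramm, T. and Wein, A. S. (2022). Computational barriers to estimation from low-degree polynomials. *Annals of Statistics* **50**, 1833–1858.

Shu, D. and Yi, G. Y. (2019). Causal inference with measurement error in outcomes: bias analysis and estimation methods. *Statistical Methods in Medical Research* **28**, 2049–2068.

Sui, Z., Zhang, H., Xu, J., and Zeng, M. (2026). Retrospective causal attribution under case-control sampling. arXiv:2609.07721.

van der Laan, M. J. (2008). Estimation based on case-control designs with known prevalence probability. *International Journal of Biostatistics* **4**.

Yu, C. L. and Xi, X. (2022). Tensor completion with nearly linear samples given weak side information. *Proceedings of the ACM on Measurement and Analysis of Computing Systems* **6**.

Zeng, M., Jia, Z., Sui, Z., Xu, J., and Zhang, H. (2023). Causal inference with outcome dependent sampling and mismeasured outcome. arXiv:2309.11764.

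Zeng, Z., Balakrishnan, S., Han, Y., and Kennedy, E. H. (2024). Causal inference with high-dimensional discrete covariates. arXiv:2405.00118.

## Appendix A. Technical details

### A.1 Proof of Lemma 2.1

Unbiasedness follows from $(1-p_{01})(1-p_{10})-p_{01}p_{10}=J$. The Poisson variances give
$$\operatorname{var}\hat H\le CK^D\Big\{\frac1{Ms_0}+\frac{v+p_{01}}{Ms_1}\Big\},\qquad \operatorname{var}\hat I\le\frac{CK^D}{v^2}\Big\{\frac{v+p_{01}}{Ms_1}+\frac{p_{01}^2}{n}\Big\}.$$
The stated bounds follow from $s_0\le s_1$ and $n_1\le n$.

The information in direction $(u,u')$ is
$$K^{-D}\sum_y\frac{(\alpha_yu+\beta_yu')^2}{\alpha_yH+\beta_yI}.$$
Now use $\alpha_y\le n$, $\ \beta_1^2/(\alpha_1+\beta_1)\le CN$, and $\beta_0^2/\alpha_0\le CMs_0v^2\le CN$. ∎

### A.2 Proof of Theorem 3.1

#### A.2.1 Notation

By Poisson thinning, the folds are independent copies of the experiment with $M$ divided by their number. For a fixed number of folds, this changes only the constants in Lemma 2.1. Estimators that are combined below always use disjoint folds.

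A *field* is a function on $[K]^i$, $0\le i<D$, that depends on $K$ and $(H,I)$ and is bounded uniformly in both. A field $g$ has *level* $W\ge1$ if it has an unbiased estimator $\hat g$ that uses a bounded number of folds, is affine in the counts of each, and satisfies
$$\max_x\mathbb E\hat g(x)^2=O(W),\qquad \big\langle|\operatorname{cov}\{\hat g(x),\hat g(x')\}|\big\rangle=o(1)\tag{A.1}$$
uniformly over $\mathcal P$. The second average is over all pairs $(x,x')$.

A field of level 1 is *clean*. A clean scalar thus has an estimator with variance $o(1)$, and is also clean as a constant field. A field $g$ is *approximable* if, for every $\delta>0$, some clean $g'$ satisfies $\|g-g'\|\le\delta$ on all of $\mathcal P$ for all large $K$.

#### A.2.2 Lemmas

**Lemma A1.**

1. *Each $h_j$, $j\ge1$, has level $V$. The scalars $h_0(t)$ and $\langle H_t\rangle$ are clean.*
2. *Linear combinations and multiplication by a clean field preserve the level. Levels multiply under tensor products. The average of a field with any level is a clean scalar.*
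3. *Split $x=(y,z)$ with $y\in[K]^i$. If $g(z)$ has level $W=o(n)$, then $y\mapsto\langle H_t(y,\cdot)g\rangle$ has level $1+K^iW/n$.*

*Proof.* (1) By Lemma 2.1, the entries of $\hat h_j$ are independent with variance $O(K/N)$. Their average absolute covariance is $O(1/N)$. The two scalars have variances $O(1/N)$ and $O(1/n)$.

(2) For independent $\hat g,\hat u$ with covariance functions $c_g,c_u$, the covariance of the product is
$$c_gc_u+c_g\,(u\otimes u)+(g\otimes g)\,c_u .$$
For a pointwise product with clean $u$, the function $c_u$ is bounded. For a tensor product, the average of $|c_gc_u|$ factorizes. In both cases the second part of (A.1) follows, and second moments multiply. The other claims are immediate.

(3) Use $\langle\hat H_t(y,\cdot)\hat g\rangle$. Given $\hat g$, its entries are independent. Their expected conditional variances are at most
$$K^{-(D-i)}\cdot CK^DW/n=CK^iW/n .$$
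These contribute $O(W/n)=o(1)$ to the average absolute covariance. The conditional means $\langle H_t(y,\cdot)\hat g\rangle$ have uniformly $o(1)$ covariances, by (A.1) and the boundedness of $H$. ∎

**Lemma A2.**

1. *A continuous function of finitely many approximable fields is approximable, provided it is defined on a compact set containing their joint range.*
2. *If $\gamma_1,\dots,\gamma_D$ are approximable and $g_i=h_i\gamma_i$, then $\langle g_i\rangle$ and $H_t[g]_j$ are approximable.*

*Proof.* (1) Extend the function to a bounded, uniformly continuous function on the whole space. Replacing its arguments by sufficiently close clean fields changes it arbitrarily little in $\|\cdot\|$. Those clean fields have bounded range, on which the function can be approximated uniformly by a polynomial. A polynomial in clean fields is clean.

(2) Both maps are multilinear and bounded for $\|\cdot\|$, so we may assume that the $\gamma_i$ are clean. Then $g_i$ has level $V\le K$, and $\langle g_i\rangle$ is clean.

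Take $R=\lceil1/\epsilon\rceil$ in (3). The polynomial $q$ is divisible by $z^R$, and $0\le q\le1$ on $[0,b]$. For any operator with $\|A\|^2\le b$,
$$\|A-Aq(A^*A)\|\le\sup_{0\le z\le b}\sqrt z\,\{1-(z/b)^R\}^k\longrightarrow0\quad\text{as }k\to\infty.\tag{A.2}$$
By splitting the sequence of experiments, we may treat two cases separately.

*Case $V\le\sqrt K$.* Here $n\ge K^{1+\epsilon}V^{D-2}$. Fix $i\ne j$, and let $A$ be the map $g_i\mapsto H_t[g]_j$ with the other $D-2$ inputs held fixed. Its kernel is bounded, so a constant $b$ can be chosen.

By Lemma A1, both $A$ and $A^*$ take a field of level $W=O(K)$ to one of level
$$1+KWV^{D-2}/n\le1+K^{-\epsilon}W .$$
The required condition $WV^{D-2}=o(n)$ holds. After $R$ applications the field is clean, and further applications keep it clean. Hence $Aq(A^*A)g_i$ is clean. By (A.2), it approximates $Ag_i=H_t[g]_j$.

*Case $V>\sqrt K$.* Here $n\ge K^{D/2+\epsilon}$. Let $A_iu$ be the average of $H_t(x)u(x_i)$ over $x_i$. If $u$ has level $W=O(K)$, then $A_iu$ has level $1+K^{D-1}W/n=o(n)$. Therefore $A_i^*A_iu$ has level
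$$1+K/n+K^DW/n^2=O(1+K^{-\epsilon}W).$$
So each $g_i'=q(A_i^*A_i)g_i$ is clean, and so is $H_t[g']_j$.

Replace the $g_i$ by the $g_i'$ one at a time. Since $\|g_i'\|\le\|g_i\|$, the Cauchy–Schwarz inequality bounds each change in $H_t[g]_j$ by $C\|A_i(g_i-g_i')\|$. This is arbitrarily small by (A.2). ∎

The next lemma is a version of the convergence result of Carlier (2022). We include a proof to show that it is uniform in $K$.

**Lemma A3.** *In iteration (2), $g_0(1)/g_0(0)\to e^a$ uniformly in $K$ and over $\mathcal P$.*

*Proof.* Treat $t$ as coordinate 0. Let $F=H\prod_{j=0}^Dg_j$, with margins $F_j$. Just after coordinate $j$ is updated, $F_j=h_j$, so $\langle F\rangle=\langle I\rangle$. Also $\max m_j/\min m_j\le e^{2B}$. Hence $C^{-1}\le F\le C$ after every update, with $C$ independent of the number of updates.

Put $\Delta=\log(I/F)$ and $\mathcal D=\langle I\Delta\rangle$. Equal masses and boundedness give $\mathcal D\asymp\|\Delta\|^2$. Each later update multiplies $F$ by $e^u$, where $u=\log(h_j/F_j)$. It lowers $\mathcal D$ by $\langle h_ju\rangle\asymp\|u\|^2$.

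Suppose a cycle after the first lowers $\mathcal D$ by $s$. Then $F$ moves by $O(\sqrt s)$ during the cycle. Each margin is exact at some point of the cycle, so at its end $\|h_j-F_j\|\le C\sqrt s$ for every $j$.

The function $\Delta$ is additive. Write it as a constant plus centred terms $\Delta_j$, which are orthogonal. Then
$$\|\Delta\|^2\le C\langle(I-F)\Delta\rangle=C\sum_j\langle(h_j-F_j)\Delta_j\rangle\le C\sqrt s\,\|\Delta\| .$$
Thus $\mathcal D_{\rm new}\le C(\mathcal D_{\rm old}-\mathcal D_{\rm new})$, and $\mathcal D$ decreases geometrically. Finally,
$$|a-\log\{g_0(1)/g_0(0)\}|=|\Delta_0(1)-\Delta_0(0)|\le2\|\Delta\|. \qquad ∎$$

#### A.2.3 Completion of the proof

Every iterate has the form $g_j=h_j\gamma_j$, starting from $\gamma_j=1$. After any fixed number of updates, all $m_j$ and $\gamma_j$ are bounded above and away from zero. By (2), Lemma A2 and induction, they are approximable.

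By Lemma A3, $e^a$ is approximable. By (1), so is $\tau/v$. For every $\delta$, there is therefore a clean scalar within $\sqrt\delta$ of $\tau/v$. Its estimator has variance $o(1)$, which proves the risk bound.

The estimator consists of a fixed number of the operations in Lemma A1. Each $\hat H$ has $O(n)$ nonzero entries in expectation, and tensor products need to be evaluated only at those entries. The intermediate arrays on $[K]^{D-1}$ are equally sparse and can be matched by sorting. Since $K\le n$, the cost is $O(n\log n)$.

Given the total counts, the expectation of a product of counts from distinct folds is a constant times a product of falling factorials. Averaging over the split thus gives a polynomial of degree at most $L$. Its risk is no larger, by Jensen's inequality. A diagonal choice $\delta=\delta_K\to0$ gives the last assertion. ∎

### A.3 Proof of Theorem 3.2

For sign vectors $u_j$, the variable $\langle(\hat H_t-H_t)\prod_ju_j\rangle$ is a centred Poisson sum with weights $O(1/n)$ and total intensity $O(n)$. Its log moment generating function is at most $Cs^2/n$ for $|s|\le n$. Taking $s=\sqrt{nK}$ and maximizing over the $2^{DK}$ sign vectors gives
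$$\mathbb E\|\tilde H_t-H_t\|_\square\le2\,\mathbb E\|\hat H_t-H_t\|_\square\le C\sqrt{K/n}\to0 .\tag{A.3}$$

Suppose first that $H$ is known and is used in place of $\hat H$. The conditional variance in Lemma A1(3) then vanishes, so every contraction is clean without a filter. Section A.2 gives a statistic with variance $o(1)$ whose mean $\psi(H,h)$ is within $\delta$ of $\tau/v$.

The variance bound uses only the boundedness of $H$. Given $\tilde H$, the same statistic computed with $\tilde H$ therefore has variance $o(1)$ and mean $\psi(\tilde H,h)$.

The functional $\psi$ is built from finitely many sums, products, averages and contractions of bounded fields. Each is Lipschitz in its inputs for the norm $\langle|\cdot|\rangle$. Moreover,
$$\big\langle|(\tilde H_t-H_t)[g]_j|\big\rangle\le\|\tilde H_t-H_t\|_\square\prod_{i\ne j}\|g_i\|_\infty .$$
By induction, $|\psi(\tilde H,h)-\psi(H,h)|\le C\max_t\|\tilde H_t-H_t\|_\square$. The right side is bounded, so by (A.3) it tends to zero in mean square. Let $\delta\to0$ slowly. ∎

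### A.4 Proof of Lemma 4.1

The templates on $\Omega$, with no sign restriction, form an affine space $\Theta(\Omega)$. Let $\Phi_\Omega(\theta,a)$ be the vector of densities of all labelled trees with at most $\ell$ edges. It is polynomial in $\theta$ and smooth in $a$. The density of a tree with $m$ edges labelled $\mathsf I_1$ depends on $a$ only through the factor $e^{am}$.

**Step 1: a signed imitation.** Given $(\theta,a)$, define a template $\theta^a$ on $\Omega'=\Omega\times\{-1,1\}$ by
$$\mathsf H_t'(\omega,u)=\mathsf H_t(\omega)\,(1+e^{at}u_1\cdots u_D),\qquad \mathsf f_j'(\omega_j,u_j)=\mathsf f_j(\omega_j)\,u_j .$$
Averaging $\mathsf H_t'$ over any one coordinate gives 1, as required. With treatment coefficient zero,
$$\mathsf I_t'=\mathsf H_t\prod_j\mathsf f_j\cdot(e^{at}+u_1\cdots u_D).$$

Expand a tree density in the signs $u$. Every nonempty set of edges of a tree has a vertex that lies in exactly one of them. Hence every nonconstant term averages to zero. The constant term supplies one factor $e^a$ for each edge labelled $\mathsf I_1$. Therefore
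$$\Phi_\Omega(\theta,a)=\Phi_{\Omega'}(\theta^a,0).\tag{A.4}$$

**Step 2: transfer to positive templates.** Let $d$ be the largest rank of $\partial_\theta\Phi_\Omega(\theta,0)$ over all finite $\Omega$ and all $\theta\in\Theta(\Omega)$. The maximum exists because there are finitely many trees. Fix an $\Omega$ that attains it.

Some $d\times d$ minor is then a nonzero polynomial on $\Theta(\Omega)$. It is nonzero at some $\theta_0$ arbitrarily close to the template that is identically 1.

By (A.4) and the chain rule, the full differential of $\Phi_\Omega$ in $(\theta,a)$ has rank at most $d$ everywhere. Near $(\theta_0,0)$, its rank is therefore exactly $d$. By the constant rank theorem, the level set through $(\theta_0,0)$ is locally a manifold whose tangent space is the kernel of the differential.

That kernel has dimension $\dim\Theta(\Omega)+1-d$. Its intersection with $\{a=0\}$ has dimension $\dim\Theta(\Omega)-d$. So it contains a vector with positive $a$-component. A curve in the level set with this tangent passes through points $(\theta_1,a_1)$ with $a_1>0$, arbitrarily close to $(\theta_0,0)$. ∎

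### A.5 Proof of Theorem 4.1

Assume without loss that $\epsilon\le1/2$. Since $N\le n$, the hypothesis forces $N<K$. Put $\rho=\max(N,\sqrt K)/K$, so that $n^*=K\rho^{-(D-2)}$.

Either $\rho=K^{-1/2}$, or $\rho=N/K$ and $\rho^{D-1}\le(n/K)\rho^{D-2}\le K^{-\epsilon}$. With $\epsilon_1=\epsilon/(D-1)$, it follows that
$$\rho\le K^{-\epsilon_1},\qquad (n/K)\rho^{D-2}\le K^{-\epsilon_1},\qquad 1\le K\rho^2\le K.\tag{A.5}$$
Let $\epsilon_2=\epsilon_1/(D-1)$, and take $\ell=\lceil4/\epsilon_2\rceil$ in Lemma 4.1.

Collect the entries $H_t(x)$ and $I_t(x)$ in a vector $\xi=(\xi_e)$. Each index $e$ is a labelled edge on the $DK$ covariate levels. We call it *healthy* or *diseased* according to its label. Put $w_e=CnK^{-D}$ for healthy edges and $w_e=C\rho K^{1-D}$ for diseased edges, with $C$ as in Lemma 2.1. For an ordered tuple $\mathbf e=(e_1,\dots,e_j)$, write $w_{\mathbf e}=\prod_iw_{e_i}$ and $\partial_{\mathbf e}=\partial_{e_1}\cdots\partial_{e_j}$.

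**Step 1: a variance inequality.** Let $\phi$ have degree at most $L$. The vector of Poisson means is $\lambda=Q\xi$ for a known matrix $Q$. Put $G(\lambda)=\mathbb E(\phi\mid\lambda)$ and $g(\xi)=G(Q\xi)$; both are polynomials of degree at most $L$. Parseval's identity for the Charlier polynomials states that
$$\operatorname{var}(\phi\mid\lambda)=\sum_{j\ge1}\frac1{j!}\sum_{i_1,\dots,i_j}\lambda_{i_1}\cdots\lambda_{i_j}\,(\partial_{i_1}\cdots\partial_{i_j}G)^2 .$$
The information bound in Lemma 2.1 says that $\operatorname{diag}(w)^{-1/2}Q^{\mathsf T}\operatorname{diag}(\lambda)^{-1/2}$ is a contraction. So are its tensor powers. The chain rule and Jensen's inequality then give
$$\operatorname{var}_0(\phi)\ge\sum_{j=1}^L\frac1{j!}\sum_{\mathbf e}\frac{(\mathbb E_0\partial_{\mathbf e}g)^2}{w_{\mathbf e}} .\tag{A.6}$$

**Step 2: comparing the priors.** Given $\mathbf e$, take commuting variables $z_1,\dots,z_j$ with $z_s^2=0$, and define
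$$P_i=\mathbb E_i\prod_{s=1}^j(1+z_s\xi_{e_s}),\qquad i=0,1 .$$
Let $r(\mathbf e)$ be the coefficient of $z_1\cdots z_j$ in $P_1/P_0$, with $r(\emptyset)=1$. Comparing coefficients in $P_1=(P_1/P_0)P_0$ gives
$$\mathbb E_1\prod_s\xi_{e_s}=\sum_{S\subseteq[j]}r(\mathbf e_S)\,\mathbb E_0\prod_{s\notin S}\xi_{e_s}.\tag{A.7}$$
Applying (A.7) to each monomial of $g$, we obtain
$$\mathbb E_1g-\mathbb E_0g=\sum_{j=1}^L\frac1{j!}\sum_{\mathbf e}r(\mathbf e)\,\mathbb E_0\partial_{\mathbf e}g .\tag{A.8}$$

The coefficients $r$ have four properties.

1. They multiply over the connected components of $\mathbf e$. Indeed, the types are independent, so $P_0$ and $P_1$ both factorize.
2. They vanish on trees with at most $\ell$ edges, because then $P_1=P_0$ by Lemma 4.1.
3. They vanish if a healthy edge $e_s$ has a vertex lying in no other edge. Averaging over that vertex turns $1+z_s\xi_{e_s}$ into $1+z_s$ in both $P_0$ and $P_1$, and this factor cancels.
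4. They satisfy $|r(\mathbf e)|\le j!\,(3C_0)^j$, where $C_0$ bounds $|\xi_e|$. This follows from (A.7) by induction, since $1/3+\sum_{i\ge1}3^{-i}/i!<1$.

Combine (A.6) and (A.8) by the Cauchy–Schwarz inequality. Split each tuple into its components, use property 1, and drop the requirement that the components be disjoint. The exponential formula gives
$$|\mathbb E_1\phi-\mathbb E_0\phi|^2\le(e^\Sigma-1)\operatorname{var}_0(\phi),\qquad \Sigma=\sum_{j=1}^L\frac1{j!}\sum_{\mathbf e\text{ connected}}r(\mathbf e)^2w_{\mathbf e}.\tag{A.9}$$

**Step 3: counting.** The *shape* of a tuple consists of its labels and the pattern of equalities among its vertices. There are at most $4^jj^{Dj}$ shapes with $j$ edges.

Fix a connected shape with $r\ne0$. Suppose it has $m$ healthy edges, $k=j-m$ diseased edges, and $U=(D-1)j+1-\chi$ vertices. By property 2, $j\ge2$. By property 3, every vertex of degree one lies in a diseased edge. Each such edge contains at most $D-1$ of them. Counting incidences gives $2U\le Dj+(D-1)k$, that is,
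$$y:=k-(D-2)m-2+2\chi\ge0 .$$

At most $K^U$ tuples have this shape. Their total weight $\sum w_{\mathbf e}$ is at most
$$C^jK^{1-\chi}(n/K)^m\rho^k=C^j\,(K\rho^2)^{1-\chi}\,\{(n/K)\rho^{D-2}\}^m\,\rho^{\,y}.$$
Since $j=(D-1)m+y+2-2\chi$, we have $m+y\ge(j-2+2\chi)/(D-1)$. Now apply (A.5).

- If $\chi\ge1$, the total weight is at most $C^jK^{-\epsilon_2j}$.
- If $\chi=0$, then $j>\ell$ by property 2. The total weight is at most $C^jK^{2-\epsilon_2j}\le C^jK^{-\epsilon_2j/2}$.

With property 4, this yields
$$\Sigma\le\sum_{j=1}^L\big(CL^{D+1}K^{-\epsilon_2/2}\big)^j .$$
The right side tends to zero for $L\le K^c$ with $c=\epsilon_2/\{4(D+1)\}$. The first assertion follows from (A.9).

For the second, take $\phi=\hat\tau/v$. Then $|\mathbb E_0\phi|\le\mathcal R^{1/2}$, $\operatorname{var}_0(\phi)\le\mathcal R$, and $\mathbb E_1\phi\ge c_1-\mathcal R^{1/2}$. Hence $c_1\le\{2+o(1)\}\mathcal R^{1/2}$. ∎

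### A.6 Proof of Theorem 4.2

Suppose $N=O(1)$. Take $H=1$, $\eta_j=0$ and $a\in\{0,B\}$. By Lemma 2.1, the two data laws have bounded Kullback–Leibler divergence. Their values of $\tau/v$ differ by a constant, so no estimator is consistent.

Now suppose $n\le K^{1-\epsilon}$. Put $\ell_0=\lceil1/\epsilon\rceil$, and use the priors of Section 4.1 with $\ell=3\ell_0$. It suffices to show that the two data laws have total variation distance $o(1)$.

Reveal the true outcome of every sampled subject. Given the true outcomes, the diagnoses have a known law and can be discarded. The data are then a Poisson hypergraph. Its healthy and diseased edges have means $K^{-D}\alpha H_t(x)$ and $K^{-D}\beta I_t(x)$, where $\alpha=\alpha_0+\alpha_1$ and $\beta=\beta_0+\beta_1$ are $O(n)$.

**Step 1: the components are small trees.** For fixed $j$, the expected number of connected subhypergraphs with $j$ edges and a given $\chi$ is $O\{K^{1-\chi}(n/K)^j\}$. This tends to zero if $\chi\ge1$, and also if $j=\ell_0+1$. Under both priors, with probability $1-o(1)$, every component is therefore a tree with at most $\ell_0$ edges. Isolated vertices count as components.

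**Step 2: the likelihood nearly factorizes.** Let $\mathsf L=\sum_t(\alpha\mathsf H_t+\beta\mathsf I_t)$, with one-way margins $\mathsf L_j$. The total intensity $\Lambda$ is the multilinear form with kernel $\mathsf L=O(n)$, evaluated at the empirical type distributions $\hat\pi_1,\dots,\hat\pi_D$. Its linearization at the uniform distribution $\pi$ is
$$\Lambda'=K^{-1}\sum_{j,x}\mathsf L_j(\omega_{j,x})-(D-1)\langle\mathsf L\rangle,$$
and $|\Lambda-\Lambda'|\le Cn\sum_j\|\hat\pi_j-\pi\|_1^2$.

By Hoeffding's inequality, $K\|\hat\pi_j-\pi\|_1^2$ has exponential tails uniformly in $K$. Since $n/K\to0$, we get $\mathbb E|e^{\Lambda-\Lambda'}-1|\to0$. So replacing $e^{-\Lambda}$ by $e^{-\Lambda'}$ in the Poisson likelihood changes the joint measure of types and data by $o(1)$ in total variation.

After this replacement, integrate out the types. Since $\langle\mathsf L\rangle$ is the same under both priors, the mass of a hypergraph is a common factor times the product, over components $\mathcal T$, of
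$$\mathbb E_i\Big[\prod_{e\in\mathcal T}\xi_e\ \exp\Big\{-K^{-1}\sum_{(j,x)\in\mathcal T}\mathsf L_j(\omega_{j,x})\Big\}\Big].\tag{A.10}$$

**Step 3: comparing the factors.** Let $\mathcal T$ be a tree with at most $\ell_0$ edges, and expand the exponential in (A.10) to order $2\ell_0$. Multiplication by $\mathsf L_j(\omega_{j,x})$ amounts to attaching a pendant edge at $(j,x)$. Each term is thus a combination of densities of trees with at most $3\ell_0$ edges, and is the same under both priors.

The remainder is $O\{(n/K)^{2\ell_0+1}\}=O(K^{-2})$, and (A.10) is bounded away from zero. There are at most $DK$ components. On the event of Step 1, the two masses therefore have ratio $1+O(1/K)$. Together with Steps 1 and 2, this shows that the total variation distance tends to zero. ∎
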